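# Sharp Polynomial-Time Learning Rates for Deep Infinitely Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with bounded path norm can be learned from $n$ noisy samples with squared error $\widetilde O(n^{-1/2})$, whatever its width and input dimension $d$. We determine how much of this guarantee survives when the learner must run in polynomial time, with $d$ fixed. We give a linear program that attains the rate $(\log n/n)^{4/(d+4)}$ for every depth and every input distribution. We then show that, under the Learning with Errors assumption with polynomial modulus, no polynomial-time learner attains a larger exponent once there are three hidden layers, even for uniform inputs. The same lower bound holds for two hidden layers under a less standard assumption on pseudorandom functions. Under these assumptions, deep norm-bounded networks avoid the curse of dimensionality statistically but not computationally. A gap is already present in dimension five.

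## 1 Introduction

We study regression over infinitely wide ReLU networks. In such a model, each layer integrates the activated outputs of the previous layer against a signed measure, and complexity is measured by the total variation of these measures. For a finite network this is the path norm. Its main attraction is that least squares over the unit ball has risk $\widetilde O(n^{-1/2})$ at any fixed depth (Neyshabur et al., 2015; Golowich et al., 2018; Barron and Klusowski, 2019; E and Wojtowytsch, 2020). The exponent does not deteriorate with the dimension.

Can an efficient algorithm achieve this? Bach (2017) raised the question for one hidden layer. There, the only obstacle is the dependence of the running time on $d$. For fixed $d$, least squares is a convex program of polynomial size (Pilanci and Ergen, 2020), and it attains the minimax rate $n^{-(d+3)/(2d+3)}$ up to logarithms (Parhi and Nowak, 2023; Yang and Zhou, 2024).

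With more layers, the problem is still convex in the outermost measure. However, even selecting one neuron is an optimization over an infinite-dimensional set. To our knowledge, it was not known whether dimension-free exponents are attainable in time $n^{C(d)}$, or what the best attainable exponent is.

The table summarizes our answer. Each entry is the exponent $\gamma$ in the risk $n^{-\gamma}$.

| Hidden layers | Unlimited time (known) | Polynomial time |
|---|---|---|
| $1$ | $(d+3)/(2d+3)$ | $(d+3)/(2d+3)$ (known) |
| $2$ | at least $1/2$ | $\mathbf{4/(d+4)}$, assuming (PRF) |
| $3$ or more | at least $1/2$ | $\mathbf{4/(d+4)}$, assuming (LWE) |

The exponent $4/(d+4)$ is that of twice differentiable functions, and it appears for two reasons. First, a network of any depth is a difference of two Lipschitz convex functions, and this is all that our algorithm uses. Second, a network of norm one can place pseudorandom bumps of height almost $M^{-2}$ on a grid of mesh $1/M$. An efficient learner cannot tell these from independent bumps.

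**Contributions.** We provide (1) a polynomial-time estimator with risk $O((\log n/n)^{4/(d+4)})$, uniformly over depths and input distributions (Theorem 5.1); (2) conditional lower bounds with the same exponent (Theorem 5.2(i) and (ii)); and (3) a proof that the usual conjecture on local pseudorandom generators already forces an exponent $O(1/d)$ at two hidden layers (Theorem 5.2(iii)).

**Related Works.** The function spaces are those of E and Wojtowytsch (2020) and Nakhleh and Nowak (2026). Parkinson et al. (2024) separate depths by sample complexity, without computational constraints.

Siahkamari et al. (2020) observed that the path norm controls a difference-of-convex decomposition. They gave an efficient estimator with an excess risk bound of order $n^{-2/(d+4)}$. Generic Lipschitz regression gives $n^{-2/(d+2)}$. For *convex* targets, least squares is suboptimal when $d\ge5$ (Kur et al., 2024). Kur and Putterman (2022) obtained the rate $\widetilde O(n^{-4/(d+4)})$ for such targets in polynomial time, under regularity assumptions on the input distribution. This is the closest work to our upper bound, and we take from it the idea of testing on simplices. Our objective is a multiresolution norm in the sense of Nemirovski (2000).

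Cryptographic hardness of learning networks is well studied in growing dimension (Klivans and Sherstov, 2009; Daniely and Vardi, 2021; Chen et al., 2022). Those results do not determine a rate in fixed dimension, where a learner has time to inspect an entire grid. Our argument therefore works with whole truth tables, as in Razborov and Rudich (1997). It uses the matrix-product construction of Banerjee et al. (2012) and the depth reduction of Valiant (1977).

**Notation.** We write $\mathcal X=[0,1]^d$, $\sigma(z)=\max\{z,0\}$ and $[M]=\{0,\dots,M-1\}$. The $\ell^p$ norm of a vector is $|v|_p$, and the volume of a set is $|K|$. Constants in $\lesssim$ depend only on $d$.

## 2 Setup

**Learning model.** Let $\mathcal B_0=\{x\mapsto w\cdot x+b: |w|_1+|b|\le1\}$. For $L\ge1$, let $\mathcal B_L$ be the closed absolutely convex hull of $\{\sigma(g):g\in\mathcal B_{L-1}\}$ in $C(\mathcal X)$. Its elements are the functions

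$$
f(x)=\int_{\mathcal B_{L-1}}\sigma(g(x))\,d\mu(g),\qquad \|\mu\|_{TV}\le1 .
$$

They are the uniform limits of networks with $L$ hidden layers and path norm at most one. We write $\|f\|_{(L)}=\inf\{c>0:f\in c\mathcal B_L\}$.

**Learning problem.** We observe $y_i=f(x_i)+\xi_i$ for $1\le i\le n$, where $x_i\sim\mathbb P$ and $\xi_i\sim N(0,1)$ are all independent. The risk of an estimator is

$$
\mathcal R_n(\hat f;f,\mathbb P)=\mathbb E\|\hat f-f\|^2_{L^2(\mathbb P)} .
$$

An estimator is *efficient* if a randomized algorithm computes $\hat f(x)$ from the binary expansions of the data and of $x$ in time polynomial in $n$. The polynomial may depend arbitrarily on $d$ and $L$. The output need not be a network.

**Hardness assumptions.** Each lower bound uses one of the following assumptions. Distinguishers are randomized Boolean circuits.

**(LWE)** Let $\chi(k)\propto e^{-k^2/(2\lambda)}$ on $\mathbb Z$. Fix any integer $c\ge2$, let $q$ be the least prime above $\lambda^c$, and let $m$ be polynomially bounded in $\lambda$. Draw $A\in\mathbb Z_q^{m\times\lambda}$ uniformly, $s\sim\chi^\lambda$ and $e\sim\chi^m$. Then polynomial-size circuits distinguish $(A,As+e)$ from uniform only with advantage $\lambda^{-\omega(1)}$.

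This is the standard Learning with Errors assumption (Regev, 2009), in its short-secret form (Applebaum et al., 2009).

**(PRF)** There are constants $c,C>0$ and distributions over functions $\{0,1\}^\lambda\to\{0,1\}$ with two properties. Every function in the support has a fan-in-two circuit of size at most $C\lambda$ and depth at most $C\log\lambda$. Oracle circuits of size $2^{c\lambda}$ distinguish the distribution from a uniformly random function only with advantage $o(1)$.

This assumption is less established than (LWE). Boneh et al. (2018) proposed exponentially secure candidates of linear size. We also require logarithmic depth.

**(LOC$_{d,s}$)** There are a predicate $\pi:\{0,1\}^d\to\{0,1\}$ and sets $J_M\subset[M]^d$ of size at least $M^s$ with the following property. For uniform $b:[M]\to\{0,1\}$, polynomial-size circuits distinguish $(\pi(b(i_1),\dots,b(i_d)))_{i\in J_M}$ from uniform only with advantage $o(1)$.

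This is the generator of Goldreich (2000). It is conjectured to be secure with $s=\Omega(d)$ for large $d$; see Applebaum and Lovett (2016).

## 3 Simplex Discrepancy Minimization

We enlarge $\mathcal B_L$ to a class described by linear inequalities. We then fit this class to the data through local averages of the residuals.

### 3.1 Quick Review of Differences of Convex Functions

Let $\mathcal D$ consist of the functions $f=F-G$ such that $|f(0)|\le1$ and $F,G:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz for $|\cdot|_\infty$. Every such function satisfies $|f|\le3$ on $\mathcal X$.

**Proposition 3.1** (cf. Siahkamari et al., 2020). *For every $L$, each element of $\mathcal B_L$ is the restriction of an element of $\mathcal D$.*

*Proof.* The class $\mathcal D$ contains $\mathcal B_0$ and is absolutely convex. It is stable under $\sigma$, because $\sigma(F-G)=\max\{F,G\}-G$. Its restriction to $\mathcal X$ is closed, by the Arzelà–Ascoli theorem after normalizing $G(0)=0$. ∎

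### 3.2 The Estimator

Put $\eta=1/\lceil n^{2/(d+4)}\rceil$. Let $\mathcal S$ be the family of simplices with vertices in $\eta\mathbb Z^d\cap[-1,2]^d$. Then $\#\mathcal S\lesssim\eta^{-d(d+1)}\lesssim n^{2d}$. Writing $n_S=\#\{i:x_i\in S\}$, define

$$
\operatorname{disc}(g)=\max_{S\in\mathcal S:\ n_S>0}\ \frac1{\lceil\sqrt{n_S}\rceil}\Big|\sum_{i:\,x_i\in S}(y_i-g(x_i))\Big| .
$$

> **Algorithm 1: Simplex Discrepancy Minimization (SDM)**
>
> 1. Put $x_0=0$. Introduce variables $\tau\ge0$, and $F_i,G_i\in\mathbb R$ and $\alpha_i,\beta_i\in\mathbb R^d$ for $0\le i\le n$.
> 2. Minimize $\tau$ subject to:
>    - $|F_0-G_0|\le1$, and $|\alpha_i|_1,|\beta_i|_1\le1$ for all $i$;
>    - $F_j\ge F_i+\alpha_i\cdot(x_j-x_i)$ and $G_j\ge G_i+\beta_i\cdot(x_j-x_i)$ for all $i,j$;
>    - $\big|\sum_{i\ge1:\,x_i\in S}(y_i-F_i+G_i)\big|\le\tau\lceil\sqrt{n_S}\rceil$ for all $S\in\mathcal S$.
> 3. Output $\hat f(x)=\max_i\{F_i+\alpha_i\cdot(x-x_i)\}-\max_i\{G_i+\beta_i\cdot(x-x_i)\}$.

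Every element of $\mathcal D$ gives a feasible point through its values and subgradients. Conversely, Step 3 turns a feasible point into an element of $\mathcal D$ with the prescribed values. Thus SDM minimizes $\operatorname{disc}$ over $\mathcal D$ by a linear program of size $n^{O(d)}$.

### 3.3 Geometry of Level Sets

The next lemma explains why simplices suffice to detect errors.

**Lemma 3.2.** *There is $C=C(d)$ with the following property. If $u\in2\mathcal D$ and $C\eta\le t\le3$, then $\{x\in\mathcal X:u(x)\ge2t\}$ is covered by at most $Ct^{-d/2}$ simplices of $\mathcal S$, on each of which $u\ge t$.*

The proof is in Appendix B.1. The lemma does not involve $\mathbb P$, and the simplices may overlap. This is what makes the risk bound distribution-free.

## 4 Pseudorandom Tables in Deep Networks

Let $M\ge2$ be a power of two. Divide $\mathcal X$ into $M^d$ equal cells, and let $i(x)\in[M]^d$ index the cell containing $x$. We say that $x$ is in the *core* if every $Mx_j \bmod 1$ lies in $[1/8,7/8]$. It is in the *middle* if every $Mx_j\bmod 1$ lies in $[1/4,3/4]$.

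Fix a $1$-periodic $C^2$ piecewise polynomial $w_0:\mathbb R\to[0,1/4]$ with rational coefficients, equal to $0$ on $[1/4,3/4]$ and to $1/4$ on $[-1/8,1/8]$. Put $w(z)=w_0(Mz)$ and define two masks,

$$
\psi_1(x)=\prod_{j=1}^d\cos(2\pi w(x_j)),\qquad \psi_2(x)=\sigma\Big(1-4\sum_{j=1}^dw(x_j)\Big).
$$

Both take values in $[0,1]$, equal one on the middle, and vanish outside the core.

### 4.1 From Estimators to Distinguishers

Let $J\subset[M]^d$, and let $\mathbb P_J$ be uniform on the cells indexed by $J$. Fix a mask $\psi$ and an amplitude $a\in(0,1]$. A *table* $T:J\to[-1,1]$ defines, on these cells, the target

$$
f_T(x)=a\,\psi(x)\,T(i(x)).
$$

**Proposition 4.1.** *Suppose that $M$ and $1/a$ are polynomially bounded in $n$, and that $na^2/\#J\to0$. For every efficient estimator $\hat f$ there is a function $\mathsf A$ from tables to $[0,1]$ such that:*

1. *A circuit of size $n^{O(1)}$ accepts $T$ with probability $\mathsf A(T)+o(1)$, uniformly in $T$.*
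2. $\mathcal R_n(\hat f;f_T,\mathbb P_J)\ge4a^2\mathsf A(T)$.
3. $|\mathsf A(T)-\mathsf A(T')|\le2\sqrt n\,|T-T'|_\infty$.
4. *If $U$ has independent entries of variance at least $1/4$, then $\mathbb E\,\mathsf A(U)\ge2^{-d-4}-o(1)$.*

The proof is in Appendix C.1. It remains to realize pseudorandom tables by networks of norm $M^{2+o(1)}$.

### 4.2 Tables with Small Norm

The first construction evaluates a low-rank tensor modulo one.

**Proposition 4.2.** *Let $Z(i)=\sum_{r=1}^Rc_r\prod_{j=1}^db_{r,j}(i_j)$, with arbitrary $c_r\in\mathbb R$ and $b_{r,j}:[M]\to\{0,1\}$. Then*

$$
\big\|\psi_1\cos\big(2\pi Z(i(\cdot))\big)\big\|_{(3)}\lesssim R^2M^2 .
$$

The second construction saves a layer. Call $V:[M]^d\to\{0,1\}$ a *check of cost $\Lambda$* if some $\widetilde V\ge0$ agrees with $V(i(\cdot))$ on the core and satisfies $\|\widetilde V\|_{(1)}\le\Lambda M^2$.

**Proposition 4.3.** *There is $C=C(d)$ such that:*

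1. *A Boolean function of one coordinate $i_j$ is a check of cost $C$.*
2. *A Boolean function of at most $k\ge1$ of the binary digits of $i_1,\dots,i_d$ is a check of cost $(C\log M)^k$.*
3. *If $T=\sum_{u=1}^R\mathbf 1[V_{u,1}=\dots=V_{u,r}=0]$ for checks of cost $\Lambda$, then $\|\psi_2\,T(i(\cdot))\|_{(2)}\le CR(1+r\Lambda)M^2$.*

The proofs are in Appendices C.2 and C.3. In both constructions the factor $M^2$ is paid only once, whatever the dimension. This is why the lower bound matches the upper bound.

## 5 Convergence Analysis

**Theorem 5.1** (Upper bound). *SDM has an efficient implementation such that, for all $n\ge2$, all distributions $\mathbb P$ on $\mathcal X$ and all $f\in\mathcal D$,*

$$
\mathcal R_n(\hat f;f,\mathbb P)\lesssim\Big(\frac{\log n}{n}\Big)^{4/(d+4)} .
$$

*In particular, the bound holds on $\mathcal B_L$ with a constant independent of $L$.*

**Theorem 5.2** (Lower bounds). *Fix $d\ge1$, $\varepsilon>0$ and an efficient estimator $\hat f$. Let $\mathbb U$ be uniform on $\mathcal X$. The following hold for all sufficiently large $n$.*

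*(i) Under (LWE), for every $L\ge3$,*

$$
\sup_{f\in\mathcal B_L}\mathcal R_n(\hat f;f,\mathbb U)\ge n^{-4/(d+4)-\varepsilon}.
$$

*(ii) Under (PRF), the same bound holds for every $L\ge2$.*

*(iii) Under (LOC$_{d,s}$) with $s>1$, for every $L\ge2$,*

$$
\sup_{\mathbb P}\sup_{f\in\mathcal B_L}\mathcal R_n(\hat f;f,\mathbb P)\ge n^{-4/(s+4)-\varepsilon}.
$$

The proofs are in Appendices B.2 and D.

We note three consequences under (LWE), for fixed $L\ge3$.

1. Risk $\delta$ is attainable from $\widetilde O(\delta^{-2})$ samples, whereas the optimal sample exponent for efficient learners is $1+d/4$. The latter is larger when $d\ge5$.
2. For $d\ge5$, no polynomial-time training method can match the least squares guarantee. This includes gradient and conditional gradient methods with any amount of polynomial over-parametrization.
3. The optimal efficient exponent is the same for $\mathcal B_3$ as for all of $\mathcal D$. Further depth does not change it.

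## 6 Conclusion

Under (LWE), the optimal polynomial-time exponent for path-norm-bounded ReLU networks with three or more hidden layers is $4/(d+4)$. One linear program attains it at all depths and for all input distributions. For two hidden layers, we obtain the exact exponent under (PRF), and its order $1/d$ under the conjecture on local generators. We do not know whether the exact two-layer result follows from (LWE), or whether the size $n^{O(d)}$ of the linear program can be avoided.

## Appendix A. Fundamental Tools

**Proposition A.1** (John; Rogers–Shephard; see Schneider, 2014). *For every origin-symmetric convex body $K\subset\mathbb R^d$, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\sqrt d\,\mathcal E$. Consequently the polar body satisfies $|K||K^\circ|\gtrsim1$. Every compact convex $N\subset\mathbb R^d$ satisfies $|N-N|\le4^d|N|$.*

**Proposition A.2** (Valiant, 1977; see Viola, 2009, Chapter 3). *Fix $C$. For large $\lambda$, every fan-in-two circuit of size at most $C\lambda$ and depth at most $C\log\lambda$ has $O(\lambda/\log\log\lambda)$ wires whose removal leaves depth at most $\frac12\log_2\lambda$.*

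**Lemma A.3.** *We have $\|1\|_{(L)}\le1$, $\|\sigma(g)\|_{(L+1)}\le\|g\|_{(L)}$, and $\|g\|_{(L')}\le2\|g\|_{(L)}$ for all $L'>L$. If $|g|\le B$ on $\mathcal X$ and $\phi\in C^2[-B,B]$, then*

$$
\|\phi(g)\|_{(L+1)}\le|\phi(0)|+2\big(|\phi'(0)|+B\|\phi''\|_\infty\big)\big(\|g\|_{(L)}+B\big).\tag{1}
$$

*Proof.* The first claims follow from positive homogeneity and the identities $\sigma(1)=1$, $\sigma\circ\sigma=\sigma$ and $g=\sigma(g)-\sigma(-g)$. For (1), apply them to Taylor's formula

$$
\phi(g)=\phi(0)+\phi'(0)g+\int_0^B\big[\phi''(z)\sigma(g-z)+\phi''(-z)\sigma(-g-z)\big]\,dz .
$$

The integral is a uniform limit of Riemann sums, and $\mathcal B_{L+1}$ is closed. ∎

## Appendix B. Proof of the Upper Bound

### B.1 Lemma 3.2

The proof is a functional version of the covering by Macbeath regions (see Bárány and Larman, 1988). We count the regions through their polars, as in Arya et al. (2012), using the change of variables of Minty (1962).

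Write $u=F-G$ with $F,G$ convex and $2$-Lipschitz. Let $\mathcal A=\{x\in\mathcal X:u(x)\ge2t\}$, and define

$$
\Phi(x)=\max\{F(x),G(x)+2t\}+2|x|_2^2,
$$

$$
D_x(v)=\Phi(x+v)+\Phi(x-v)-2\Phi(x),\qquad K_x=\{v:D_x(v)\le t\}.
$$

The function $D_x$ is even and convex, and $4|v|_2^2\le D_x(v)\le4|v|_\infty+4|v|_2^2$. Since $t\le3$, the set $K_x$ is a symmetric convex body with

$$
\{v:|v|_\infty\le t/(8d)\}\subset K_x\subset\{v:|v|_2\le1\}.\tag{2}
$$

For each $x$ choose $p_x\in\partial\Phi(x)$, and put $h_x(z)=\Phi(z)-\Phi(x)-p_x\cdot(z-x)$. This function is convex and nonnegative, and $h_x(x+v)+h_x(x-v)=D_x(v)$. In particular, $h_x\le t$ on $x+K_x$.

**Step 1: if $x\in\mathcal A$, then $u\ge t$ on $x+K_x$.** The function $e=\sigma(2t-u)$ is nonnegative and vanishes at $x$. Moreover, $\Phi-e=F+2|\cdot|_2^2$ is convex. Hence for $v\in K_x$,

$$
e(x+v)\le e(x+v)+e(x-v)-2e(x)\le D_x(v)\le t .
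$$

This gives $u(x+v)\ge t$.

**Step 2: nearby bodies are comparable.** We claim that

$$
y\in x+\tfrac12K_x\quad\Longrightarrow\quad\tfrac14K_x\subset K_y\subset3K_x.\tag{3}
$$

If $v\in K_x$, then $y\pm v/2\in x+K_x$. Therefore $D_y(v/2)\le h_x(y+v/2)+h_x(y-v/2)\le2t$, and convexity gives $D_y(v/4)\le t$.

If $v\in K_y$, write $x\pm v/2$ as the midpoint of $y\pm v$ and $2x-y$. Convexity of $h_x$ gives

$$
D_x(v/2)\le\tfrac12D_y(v)+h_x(y)+h_x(2x-y)\le\tfrac32t .
$$

Thus $D_x(v/3)\le t$, which proves (3).

**Step 3: a small body has many approximate subgradients.** Let

$$
N_y=\{p:\ \Phi(z)\ge\Phi(y)+p\cdot(z-y)-t\ \text{ for all }z\}.
$$

This set is closed and convex, and it contains $p_y$. Taking $z-y$ to be a signed coordinate vector shows that it is bounded, uniformly for $y\in[-1,2]^d$.

Let $v\in\partial K_y$, so that $D_y(v)=t$. After changing the sign of $v$ if necessary, $h_y(y+v)\ge t/2$. Take $g\in\partial h_y(y+v)$. Since $h_y(y)=0$, we have $g\cdot v\ge t/2$. Put $\alpha=t/(2g\cdot v)\in(0,1]$. For every $z$,

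$$
h_y(z)\ge\alpha h_y(z)\ge\alpha g\cdot(z-y-v)=\alpha g\cdot(z-y)-t/2 .
$$

So $p_y+\alpha g\in N_y$. The support function of the symmetric set $N_y-N_y$ is therefore at least $t/2$ on $\partial K_y$. Equivalently, $N_y-N_y\supset\frac t2K_y^\circ$. By Proposition A.1,

$$
|N_y|\gtrsim t^d/|K_y| .\tag{4}
$$

**Step 4: counting.** Consider the compact set $E=\{(y,p):y\in[-1,2]^d,\ p\in N_y\}$. For $(y,p),(y',p')\in E$, adding the two defining inequalities gives $(p-p')\cdot(y'-y)\le2t$. If $y+p=y'+p'$, this reads $|y-y'|_2^2\le2t$. The map $(y,p)\mapsto(y,y+p)$ preserves volume, and $y+p$ ranges over a bounded set. By Fubini's theorem,

$$
|E|\lesssim t^{d/2}.
$$

Put $\kappa=1/(4d^{3/2})$ and $\theta=\kappa/13$. Suppose that $z_1,\dots,z_k\in\mathcal A$ and that the sets $z_l+\theta K_{z_l}$ are pairwise disjoint. These sets lie in $[-1,2]^d$. By (3) and (4), the part of $E$ above each of them has volume $\gtrsim t^d$. Hence $k\lesssim t^{-d/2}$.

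Choose a maximal such family. For any $x\in\mathcal A$, the set $x+\theta K_x$ meets some $z_l+\theta K_{z_l}$ at a point $y$. By (3), $K_x\subset4K_y\subset12K_{z_l}$. Thus $x\in z_l+13\theta K_{z_l}$. The sets $z_l+\kappa K_{z_l}$ therefore cover $\mathcal A$.

**Step 5: passing to simplices.** Fix $l$ and write $K=K_{z_l}$. A regular simplex inscribed in the unit ball contains the ball of radius $1/d$. By Proposition A.1, there is therefore a simplex $\Delta$ with $2\kappa K\subset\Delta\subset\frac12K$.

Move each vertex of $z_l+\Delta$ to a nearest point of $\eta\mathbb Z^d$, and let $S$ be the convex hull of the new vertices. If $C\ge8d/\kappa$, then (2) shows that each displacement lies in $\kappa K$. Hence

$$
S\subset z_l+K,\qquad z_l+2\kappa K\subset S+\kappa K .
$$

Comparing support functions in the second inclusion gives $z_l+\kappa K\subset S$. The first inclusion gives $S\in\mathcal S$ and, by Step 1, $u\ge t$ on $S$. ∎

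### B.2 Theorem 5.1

Put $\ell=\log(n\,\#\mathcal S)\lesssim\log n$. By the Gaussian tail bound, the multiplicative Chernoff bound and a union bound, with probability at least $1-3/n$ every $S\in\mathcal S$ satisfies

$$
\Big|\sum_{i:\,x_i\in S}\xi_i\Big|\le\sqrt{2\ell n_S},\qquad n\,\mathbb P(S)\le2n_S+8\ell .\tag{5}
$$

Work on this event. Then $\operatorname{disc}(\hat f)\le\operatorname{disc}(f)\le\sqrt{2\ell}$. So the error $u=\hat f-f\in2\mathcal D$ satisfies

$$
\Big|\sum_{i:\,x_i\in S}u(x_i)\Big|\le4\sqrt{2\ell n_S}\qquad\text{for all }S\in\mathcal S .
$$

If $u\ge t$ on $S$, this implies $n_S\le32\ell/t^2$. For $t\le3$, (5) then gives $\mathbb P(S)\lesssim\ell/(nt^2)$.

Let $t_0=(\log n/n)^{2/(d+4)}$. Since $\eta/t_0\to0$ and $|u|\le6$, we may assume that $n$ is large enough for $t_0\ge C\eta$. Applying Lemma 3.2 to $u$ and $-u$ yields

$$
\mathbb P\{x:|u(x)|\ge2t\}\lesssim t^{-d/2}\,\frac{\log n}{nt^2}=\Big(\frac{t_0}t\Big)^{2+d/2}\qquad(t_0\le t\le3).
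$$

Consequently,

$$
\|u\|_{L^2(\mathbb P)}^2=\int_0^38t\,\mathbb P\{|u|\ge2t\}\,dt\lesssim t_0^2 .
$$

The exceptional event contributes $O(1/n)$ to the risk.

To obtain a finite-precision algorithm, first truncate the inputs, labels and query point to $\lceil\log_2n\rceil$ binary places. The truncated inputs are i.i.d. from another distribution on $\mathcal X$, and the labels acquire an extra error $O(1/n)$. This adds $O(n^{-1/2})$ to $\operatorname{disc}(f)$, so the argument applies to the new distribution with different constants. Since $u$ is $4$-Lipschitz, returning to $\mathbb P$ changes its $L^2$ norm by $O(1/n)$. The linear program now has rational data of polynomial size and is solvable in polynomial time. The statement about $\mathcal B_L$ follows from Proposition 3.1. ∎

## Appendix C. Proofs for Section 4

### C.1 Proposition 4.1

Given $T$, draw $n$ samples from the model $(f_T,\mathbb P_J)$ and a fresh point $X\sim\mathbb P_J$. Let $\bar f(X)$ be $\hat f(X)$ clipped to $[-a,a]$. Define

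$$
Y=\frac{(\bar f(X)-f_T(X))^2}{4a^2}\in[0,1],\qquad\mathsf A(T)=\mathbb E\,Y .
$$

(1) The circuit runs this experiment and accepts with probability $Y$. The estimator reads only polynomially many bits. The masks are computable to any polynomial precision, and the Gaussian density is bounded. Hence those bits can be sampled within total variation $o(1)$ by a circuit of polynomial size, with $J$ built in.

(2) Clipping does not increase the error, because $|f_T|\le a$.

(3) Conditionally on the inputs, the label vectors for $T$ and $T'$ are Gaussian with identity covariance. Their means are at distance at most $\sqrt n\,|T-T'|_\infty$, which bounds their total variation distance. For fixed $\bar f(X)$, replacing $f_T(X)$ by $f_{T'}(X)$ changes $Y$ by at most $|T-T'|_\infty$.

(4) With probability $2^{-d}$, the point $X$ is in the middle of its cell $i$. Condition on such an $X$, so that $f_U(X)=aU(i)$. Now generate the training data with $U(i)$ replaced by zero, while keeping the original $U(i)$ in $Y$. For each $U$, the Kullback–Leibler divergence between the two laws of the data is at most $na^2/(2\#J)=o(1)$. By Pinsker's inequality, the mean of $Y$ changes by $o(1)$. After the change, $\bar f(X)$ is independent of $U(i)$. So the mean of $Y$ is at least $\operatorname{Var}(U(i))/4\ge1/16$. ∎

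### C.2 Proposition 4.2

Fix a smooth probability density $\rho$ supported in $[-1/8,1/8]$. Regard $b:[M]\to\{0,1\}$ as a $1$-periodic step function, and let $\tilde b$ be its convolution with $M\rho(M\,\cdot)$. Then $0\le\tilde b\le1$, and $\tilde b(x_j)=b(i_j(x))$ on the core. Also $|\tilde b'|\lesssim M$ and $|\tilde b''|\lesssim M^2$. Applying (1) with $g(x)=x_j$ gives

$$
\|\tilde b(x_j)\|_{(1)}\lesssim M^2,\qquad\|w(x_j)\|_{(1)}\lesssim M^2.\tag{6}
$$

Reducing each $c_r$ modulo one does not change $\cos(2\pi Z)$, so assume $0\le c_r<1$. Define

$$
z(x)=\sum_{r=1}^Rc_r\,\sigma\Big(\sum_{j=1}^d\tilde b_{r,j}(x_j)-d+1\Big).
$$

Then $0\le z\le R$ and $\|z\|_{(2)}\lesssim RM^2$. On the core, $z=Z(i(\cdot))$. Since $\psi_1$ vanishes elsewhere, for every $x\in\mathcal X$ we have

$$
\psi_1(x)\cos\big(2\pi Z(i(x))\big)=\psi_1(x)\cos(2\pi z(x))
=2^{-d}\sum_{\omega\in\{\pm1\}^d}\cos\Big(2\pi\Big[z(x)+\sum_j\omega_jw(x_j)\Big]\Big).
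$$

Apply (1) to each term, with $B=R+d$. ∎

### C.3 Proposition 4.3

(1) This is the first bound in (6).

(2) We use a weighted Fourier norm of Barron type. For a real $\mathbb Z^d$-periodic function $g$ with Fourier coefficients $g_\nu$, let

$$
\|g\|_*=\sum_{\nu\in\mathbb Z^d}|g_\nu|\,(1+|\nu|_1/M)^2 .
$$

The weight is submultiplicative, so $\|gg'\|_*\le\|g\|_*\|g'\|_*$. By inequality (1), a unit sinusoid of frequency $\nu$ has $\|\cdot\|_{(1)}$-norm $\lesssim1+|\nu|_1^2$. Thus $\|g\|_{(1)}\lesssim M^2\|g\|_*$.

If $b$ is a binary digit, its step function is a square wave of period $2^{-l}$ for some $l\ge0$. Its Fourier coefficients are supported on $2^l\mathbb Z$, and the coefficient at $2^lm$ is at most $1/|m|$ in modulus for $m\ne0$. Smoothing multiplies the coefficient at $\nu$ by $O((1+|\nu|/M)^{-3})$. Hence

$$
\|\tilde b(x_j)\|_*+\|1-\tilde b(x_j)\|_*\lesssim1+\sum_{m\ge1}\frac1{m(1+m/M)}\lesssim\log M .
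$$

Write $V$ as the sum of the indicators of its at most $2^k$ satisfying assignments. In each indicator, replace every digit $b$ by $\tilde b$ and every negated digit by $1-\tilde b$. The resulting $\widetilde V$ is nonnegative and agrees with $V(i(\cdot))$ on the core. Submultiplicativity gives the stated cost.

(3) For every $x\in\mathcal X$,

$$
\psi_2(x)\,T(i(x))=\sum_{u=1}^R\sigma\Big(1-4\sum_{j=1}^dw(x_j)-\sum_{l=1}^r\widetilde V_{u,l}(x)\Big).
$$

Indeed, outside the core some $w(x_j)$ equals $1/4$, so both sides vanish. On the core, a summand equals $\psi_2(x)$ if all its checks are zero, and it vanishes otherwise. The bound follows from (6) and Lemma A.3. ∎

## Appendix D. Proof of Theorem 5.2

### D.1 Common Parameters

In parts (i) and (ii), put $s=d$. In all parts, let $M$ be the power of two with $n^{1/(s+4)}\le M<2n^{1/(s+4)}$, and let $a=M^{-2-\varepsilon}$. Take $J=[M]^d$ in parts (i) and (ii), and $J=J_M$ in part (iii). Then $na^2/\#J\le M^{-2\varepsilon}\to0$, so Proposition 4.1 applies.

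Let $L_0=3$ in part (i) and $L_0=2$ otherwise. It suffices to construct a random table $T$ on $[M]^d$ such that, uniformly over its realizations,

$$
\|\psi\,T(i(\cdot))\|_{(L_0)}=o(M^{2+\varepsilon}),\tag{7}
$$

and such that its restriction to $J$ satisfies

$$
\mathbb E\,\mathsf A(T)\ge2^{-d-4}-o(1).\tag{8}
$$

Indeed, by (7) and Lemma A.3, for large $n$ we have $f_T\in\mathcal B_L$ for every $L\ge L_0$. By (8) and Proposition 4.1(2), some realization has risk at least $2^{-d-3}a^2$. For large $n$ this exceeds $n^{-4/(s+4)-\varepsilon}$.

### D.2 Three Hidden Layers under (LWE)

We use the mask $\psi_1$. The table and the hybrid argument follow Banerjee et al. (2012).

Put $\lambda=\lceil M^{\varepsilon/(4d)}\rceil$, so that $n$ is polynomially bounded in $\lambda$. Choose the constant $c$ in (LWE) so that $q\ge n\lambda^{2d}$. Independently draw uniform row vectors $v(i_1)\in\mathbb Z_q^\lambda$ for $i_1\in[M]$, and matrices $W_{j,k}\sim\chi^{\lambda\times\lambda}$ for $2\le j\le d$ and $k\in[M]$. Writing $[\,\cdot\,]_1$ for the first coordinate, define

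$$
T(i)=\cos\Big(\frac{2\pi}q\big[v(i_1)W_{2,i_2}\cdots W_{d,i_d}\big]_1\Big).
$$

**Norm.** The bracket is a sum of $\lambda^{d-1}$ products, whose $j$th factor depends only on $i_j$. Replace each factor by its residue in $\{0,\dots,q-1\}$ and expand it in binary. This puts $T$ in the form of Proposition 4.2, with $R\le\lambda^{d-1}\lceil\log_2q\rceil^d$. Since $R^2=O(M^{\varepsilon/2})$, condition (7) holds.

**A nearby table.** For $2\le j\le d$, define recursively

$$
v(i_1,\dots,i_j)=v(i_1,\dots,i_{j-1})W_{j,i_j}+e(i_1,\dots,i_j)\pmod q,
$$

with independent errors $e(i_1,\dots,i_j)\sim\chi^\lambda$. Let $T'(i)=\cos(2\pi[v(i)]_1/q)$.

Except with probability $n^{O(1)}e^{-\lambda/2}$, all entries of all matrices and errors are at most $\lambda$ in absolute value. On this event, one step turns an accumulated error of size $\delta$ into one of size at most $\lambda^2\delta+\lambda$. The final error is at most $d\lambda^{2d}$, so $|T-T'|_\infty\le2\pi d/n$. By Proposition 4.1(3),

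$$
\mathbb E\,\mathsf A(T)=\mathbb E\,\mathsf A(T')+o(1).
$$

**Pseudorandomness.** For $1\le j\le d$, define the $j$th hybrid by drawing all vectors $v(i_1,\dots,i_j)$ independently and uniformly, and then following the recursion. The first hybrid produces $T'$. The last produces a table $U$ with independent entries of variance $1/2$.

In hybrid $j-1$, stack the vectors of level $j-1$ as the rows of a uniform matrix $A$. Level $j$ then consists of $M\lambda$ columns of the form $As+e$. Their secrets are the columns of the matrices $W_{j,k}$, and all secrets and errors are independent. Replacing these columns by uniform ones, one at a time, leads to hybrid $j$.

Two consecutive distributions in this process can be generated from a single (LWE) challenge, since the other columns and the later levels can be sampled given $A$. There are at most $dM\lambda$ replacements, and the circuit of Proposition 4.1 has size polynomial in $\lambda$. Thus (LWE) gives $\mathbb E\,\mathsf A(T')=\mathbb E\,\mathsf A(U)+o(1)$. Proposition 4.1(4) now yields (8). ∎

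### D.3 Two Hidden Layers under (PRF)

We use the mask $\psi_2$. The circuit of Proposition 4.1 has size $n^{O(1)}$ and does not depend on $\lambda$. Take $\lambda=\lceil C'\log_2n\rceil$. Choose the constant $C'$ so large that $\lambda\ge d\log_2M$, and that this circuit together with $M^d$ oracle queries has size at most $2^{c\lambda}$.

Let $T(i)$ be the value of the pseudorandom function on the binary digits of $i$, padded with zeros. Then (PRF) and Proposition 4.1(4), applied to a table of independent fair bits, give (8).

To prove (7), fix a realization of the function and apply Proposition A.2 to its circuit. This removes $r=O(\lambda/\log\log\lambda)=o(\log M)$ wires. Assign guessed values $u\in\{0,1\}^r$ to those wires. With $u$ fixed, each gate depends on at most $\sqrt\lambda$ input digits.

For $l\le r$, let $V_{u,l}$ indicate that the source of the $l$th removed wire has a value different from $u_l$. Let $V_{u,r+1}$ indicate that the output is zero. By induction in topological order, for each input exactly one guess satisfies $V_{u,1}=\dots=V_{u,r}=0$, namely the true wire values. Therefore

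$$
T=\sum_{u\in\{0,1\}^r}\mathbf 1[V_{u,1}=\dots=V_{u,r+1}=0].
$$

By Proposition 4.3(2), each check has cost at most $(C\log M)^{\sqrt\lambda}=M^{o(1)}$. Also $2^r=M^{o(1)}$. Proposition 4.3(3) gives $\|\psi_2\,T(i(\cdot))\|_{(2)}\le M^{2+o(1)}$, which proves (7). ∎

### D.4 Two Hidden Layers under (LOC$_{d,s}$)

We use the mask $\psi_2$ and the table $T(i)=\pi(b(i_1),\dots,b(i_d))$, with $b$ uniform. Since $n$ is polynomially bounded in $M$, the assumption and Proposition 4.1(4) give (8). Moreover,

$$
T(i)=\sum_{u\in\pi^{-1}(1)}\mathbf 1\big[b(i_j)=u_j\text{ for all }j\big].
$$

This is a sum of at most $2^d$ terms, each involving $d$ checks of one coordinate. Proposition 4.3(1) and (3) give $\|\psi_2\,T(i(\cdot))\|_{(2)}\lesssim M^2$, which proves (7). ∎
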